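\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Thin}{\mathrm{Thin}}
\newcommand{\SZK}{\mathsf{SZK}}
\newcommand{\QSZK}{\mathsf{QSZK}}
\newcommand{\NISZK}{\mathsf{NISZK}}
\newcommand{\NIQSZK}{\mathsf{NIQSZK}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title[Divergence Measures and Zero Knowledge]{Symmetric Divergence Measures and an Oracle Separation of Interactive from Non-Interactive Quantum Statistical Zero Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \textit{triangular discrimination}, the \textit{Jensen-Shannon divergence} and the \textit{Hellinger discrimination} form the bounded half of Taneja's chain of six symmetric divergence measures. We ask whether bounds on such measures, for a distribution given by a sampler, have non-interactive statistical zero-knowledge proofs. Relative to a classical oracle the answer is no, even for a quantum verifier who shares EPR pairs with the prover and queries in superposition. Relative to this oracle $\SZK\not\subseteq\NIQSZK$, the class $\NIQSZK$ differs from $\QSZK$, and it is not closed under complement. Polarization also fails without interaction. Suppose that $\kappa/\log n\to\infty$ and $\kappa\leqslant n/\log^2n$, and that we must prove that a distribution on $n$ bits is $\beta$-close to uniform rather than supported on $2^{n-\kappa}$ points. This is possible for $\beta=\kappa/(2n)$ and, relative to an oracle, impossible for $\beta=100\kappa/n$. The main tool is a two-sided inequality for the smoothed entropy of a sum of independent random matrices.
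\end{abstract}

\maketitle

\section{Introduction}

Let
\[
\Gamma_N=\Big\{P=(p_1,\dots,p_N)\ \Big|\ p_i\geqslant0,\ \sum_ip_i=1\Big\},
\]
and let $U\in\Gamma_N$ be uniform. Terms containing a zero probability are read as limits. We start from six measures of the difference between $P,Q\in\Gamma_N$.

\medskip
\textbf{$\bullet$ Triangular Discrimination}
\[
\Delta(P\|Q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}.
\]

\textbf{$\bullet$ Jensen-Shannon Divergence}
\[
I(P\|Q)=\frac12\sum_i\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big).
\]

\textbf{$\bullet$ Hellinger Discrimination}
\[
h(P\|Q)=1-\sum_i\sqrt{p_iq_i}.
\]

\textbf{$\bullet$ J-Divergence}
\[
J(P\|Q)=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i}.
\]

\textbf{$\bullet$ Arithmetic-Geometric Mean Divergence}
\[
T(P\|Q)=\sum_i\frac{p_i+q_i}2\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\]

\textbf{$\bullet$ Symmetric Chi-square Divergence}
\[
\Psi(P\|Q)=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
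\]

Taneja \cite{tan} proved that
\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant\tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi,
\end{equation}
and that the fifteen differences of these terms are again convex divergence measures. We also use the variational distance $V=\frac12\sum|p_i-q_i|$ and the relative information $K=\sum p_i\ln(p_i/q_i)$. Jensen's inequality gives $K\geqslant-2\ln(1-h)$. Hence, up to constants, $K$ lies in the middle of the chain:
\begin{equation}\label{middle}
2h\leqslant K\leqslant J.
\end{equation}

When $N$ is exponentially large and the distributions are given by sampling circuits, one may ask for a proof of a bound on such a measure that reveals nothing else. This leads to the class $\SZK$ of problems with statistical zero-knowledge proofs. Sahai and Vadhan \cite{sv} showed that telling large $V$ from small $V$ is complete for it. Their tool was \textit{polarization}, which drives the two cases exponentially close to $1$ and $0$. Goldreich and Vadhan \cite{gv} proved completeness for a difference of two entropies, and Berman et al.\ \cite{bdrv} for $\Delta$ and $I$. The quantum class $\QSZK$ has similar complete problems \cite{wat,bt}. Recently Hu and Liu \cite{hl} polarized every constant gap, classically and quantumly, by taking signed combinations of Jensen-Shannon divergences. The quantum range of gaps is extended in \cite{full}.

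For non-interactive proofs the complete problem has no minus sign. It asks for a lower bound on one entropy, that is, an upper bound on $K(P\|U)$. Goldreich, Sahai and Vadhan \cite{gsv} showed this for the classical class $\NISZK$, and the analogue holds for Kobayashi's quantum class $\NIQSZK$ \cite{kob,bt,cckv}. They asked in \cite{gsv} whether interaction can nevertheless be removed. Lovett and Zhang \cite{lz} ruled out classical black-box reductions. To our knowledge no quantum counterpart was known. The quantum case has a new difficulty: queries act on amplitudes, and merging independent perturbations of an amplitude can \textit{raise} the entropy.

Our aim is to settle two questions relative to a classical oracle. We show that interaction cannot be removed from quantum statistical zero knowledge. We also show that non-interactive proofs, classical or quantum, admit no polarization beyond the entropy bound of \cite{gsv}, up to a constant factor and in the range (\ref{kappa}) below. As a consequence, relative to this oracle, the chain (\ref{chain}) splits between $h$ and $J/8$. The precise statements are Theorem \ref{main} and Corollary \ref{cor}.

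\section{Divergence Measures and Zero Knowledge}

For a convex $f$ with $f(1)=0$, Csisz\'ar's divergence is $C_f(P\|Q)=\sum q_if(p_i/q_i)$. It does not increase when points are merged. We call it \textit{bounded} if the number $c_f=f(0)+\lim_{x\to\infty}f(x)/x$ is finite and positive. In that case $C_f\leqslant c_fV$ \cite{vaj}.

\begin{example}
The measures $\Delta/4$, $I$ and $h$ are bounded, with $c_f=\frac12$, $\ln2$ and $1$. Their three differences are $f$-divergences by \cite[Section 4]{tan}, and are bounded as well. The measures $J$, $T$ and $\Psi$ are not bounded.
\end{example}

A function of $n$ is \textit{negligible} if it is $O(n^{-c})$ for every $c$. In an $\NIQSZK$ proof the parties share polynomially many EPR pairs. The prover acts arbitrarily on his halves and sends one message to a polynomial-time quantum verifier. She accepts yes instances with probability at least $2/3$. She accepts no instances with probability at most $1/3$, whatever the prover does. On yes instances a polynomial-time simulator produces the joint state of her halves and the message, with negligible error in trace distance.

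The class $\NISZK$ is the classical version, with a shared uniform string. Measuring the pairs shows that $\NISZK\subseteq\NIQSZK$. All classes consist of promise problems, and $\SZK$ and $\QSZK$ are taken with honest verifiers.

Our oracles are sequences of functions $g_n:\{0,1\}^{2n}\to\{0,1\}^n$, which quantum machines may query in superposition. Let $P_g$ be the law of $g(x)$ for uniform $x$, and put
\[
\Near(\beta)=\{g:V(P_g\|U)\leqslant\beta\},\qquad
\Thin(\kappa)=\{g:|\mathrm{image}(g)|\leqslant2^{n-\kappa}\}.
\]
We write $[\mathcal Y,\mathcal N]$ for the problem whose input $1^n$ is a yes instance if $g_n\in\mathcal Y$ and a no instance if $g_n\in\mathcal N$. Finitely many $n$ are always ignored. Throughout, $\kappa=\kappa(n)$ is an integer, computable in time polynomial in $n$, with
\begin{equation}\label{kappa}
\kappa/\log n\to\infty,\qquad\kappa\leqslant n/\log^2n.
\end{equation}

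The following known result uses the sampler only as a black box, so it holds relative to every oracle.

\begin{theorem}[Goldreich, Sahai and Vadhan \cite{gsv}]\label{ea}
Given a sampling circuit and a threshold $t$, the problem of deciding whether the entropy is at least $t+1$ bits (yes) or at most $t-1$ bits (no) is in $\NISZK$.
\end{theorem}

By taking independent copies, any positive constant gap suffices. Our main result is the following.

\begin{theorem}\label{main}
Let $\kappa$ satisfy (\ref{kappa}). There is a classical oracle relative to which:
\begin{itemize}
\item[(a)] $[\Thin(\kappa),\Near(2^{-\kappa})]$ is not in $\NIQSZK$, although it is in $\SZK$ and $\QSZK$ and its complement is in $\NISZK$;
\item[(b)] $[\Near(100\kappa/n),\Thin(\kappa)]$ is not in $\NIQSZK$, and hence not in $\NISZK$.
\end{itemize}
On the other hand, $[\Near(\kappa/(2n)),\Thin(\kappa)]$ is in $\NISZK$ relative to every oracle.
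\end{theorem}

The proof is completed in Section 5. We first draw the conclusion for divergence measures, all evaluated at $(P_g\|U)$.

\begin{corollary}\label{cor}
Let $\alpha,\beta>0$ be constants.
\begin{itemize}
\item[(a)] Let $D$ and $D'=C_f$ be bounded $f$-divergences. Suppose that $\alpha<c_f$ and that the conditions $D\leqslant\beta$ and $D'\geqslant\alpha$ exclude each other. Relative to the oracle of Theorem \ref{main}, neither $[D\leqslant\beta,\,D'\geqslant\alpha]$ nor its complement is in $\NIQSZK$.
\item[(b)] If $D\in\{J/8,T,\Psi/16\}$, $D'\in\{\Delta/4,I,h\}$ and $\alpha>4\beta$, then $[D\leqslant\beta,\,D'\geqslant\alpha]$ is in $\NISZK$ relative to every oracle.
\end{itemize}
\end{corollary}

\begin{proof}
(a) On $\Near(100\kappa/n)\supseteq\Near(2^{-\kappa})$ we have $D=O(\kappa/n)\to0$. For $g\in\Thin(\kappa)$ let $\eta\leqslant2^{-\kappa}$ be the density of the image. Merging the image into one point and its complement into another gives $D'\geqslant\eta f(1/\eta)+(1-\eta)f(0)$, which tends to $c_f$. So for large $n$ the two problems contain those of Theorem \ref{main}(b) and (a).

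(b) By (\ref{chain}) and (\ref{middle}), $K\leqslant8\beta$ on yes instances and $K\geqslant2\alpha$ on no instances. The entropy of $P_g$ is $n\ln2-K$, so Theorem \ref{ea} applies.
\end{proof}

For the lower bounds we need the reduction of Kobayashi \cite{kob}, in entropy form (cf.\ \cite{cckv}). We include a proof to show that it relativizes. For a state $\tau$ on $k$ qubits put $S(\tau)=-\Tr\tau\ln\tau$ and $K(\tau)=k\ln2-S(\tau)$.

\begin{proposition}\label{kob}
There is an absolute constant $c_0>0$ with the following property. For every problem in $\NIQSZK$ relative to an oracle, some polynomial-time quantum oracle machine outputs a state $\tau$ such that, on all long enough inputs, $K(\tau)\leqslant c_0/2$ for yes instances and $K(\tau)\geqslant c_0$ for no instances.
\end{proposition}

\begin{proof}
We may assume that $k\geqslant10$ pairs are shared. Let $a$ be the probability that the verifier accepts the simulated state, and let $\sigma$ be the marginal of that state on her halves. Run the verifier on $n$ independent simulations. If at least $0.6n$ are accepted, output a fresh copy of $\sigma$. Otherwise output $|0\rangle$. Thus $\tau=\pi\sigma+(1-\pi)|0\rangle\langle0|$ for some $\pi$. Let $\epsilon$ and $\epsilon'$ be the trace distances of $\sigma$ and $\tau$ from the maximally mixed state.

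On yes instances $1-\pi$ and $\epsilon$ are negligible, and so is $K(\tau)$ by Fannes' inequality.

On no instances we use $\epsilon'\geqslant1-\pi-2^{-k}$ and $\epsilon'\geqslant\epsilon-(1-\pi)$. If $a\leqslant1/2$, then $\pi$ is negligible and $\epsilon'\geqslant1/2$. Suppose that $a>1/2$. By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, a prover can create a state within $\sqrt{2\epsilon}$ of the simulated one. Soundness then forces $\epsilon\geqslant1/72$, so $2\epsilon'\geqslant\epsilon-2^{-k}\geqslant1/80$. In both cases Pinsker's inequality $K(\tau)\geqslant2\epsilon'^2$ finishes the proof.
\end{proof}

\section{Inequalities for Sums of Random Matrices}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $C$ for absolute constants. Fix an integer $\Lambda\geqslant1$. For Hermitian $X$ put
\[
\Phi_s(X)=s^2\Tr\ln(1+X^2/s^2),\qquad
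F(X)=\int_{2^{-\Lambda}}^{2^\Lambda}\Phi_s(X)\,\frac{2\,ds}s.
\]
Section 4 shows that $F$ is a smoothed entropy. (An integral of log-determinants is used for the trace norm in \cite{full}.) Fix $X$ with $\|X\|\leqslant1$, and remove the linear term:
\[
R_s(Z)=\Phi_s(X+Z)-\Phi_s(X)-\Phi_s'(X)[Z].
\]
Let $R(Z)$ be the same expression for $F$.

The next theorem compares perturbations applied one at a time with the same perturbations applied together.

\begin{theorem}\label{core}
Let $(A_x)$ be finitely many Hermitian matrices with $m=\sum_x\|A_x\|_2^2\leqslant2^\Lambda$. Let $0<\delta\leqslant1/2$ and $L=\ln(1/\delta)$. There is a finitely supported positive measure $\mu$ on $\mathbb R$, of mass $m$, with the following property. For every $0<\theta\leqslant\delta^2$, if the $\xi_x$ are independent Bernoulli variables of mean $\theta$ and $Y=\sum_x(\xi_x-\theta)A_x$, then
\begin{multline}\label{coreineq}
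\Big|\sum_xR(A_x)-\frac{\E R(Y)}\theta-\int(\ln\theta-t)_+\,d\mu(t)\Big|\\
\leqslant70L\,\mu(-\infty,\ln\theta+6L]+C\Lambda^{11}\delta m.
\end{multline}
\end{theorem}

It is essential later that the first error term involves only part of the mass of $\mu$. We cut the $A_x$ into pieces and then treat the different kinds of pieces in four propositions.

Put $G_Z=(X+Z-is)^{-1}$ and $G=G_0$. Then $\|G_Z\|\leqslant1/s$ and
\begin{equation}\label{res}
G_Z-G_{Z'}=-G_Z(Z-Z')G_{Z'}=-G_{Z'}(Z-Z')G_Z.
\end{equation}
The derivative of $s^2\ln(1+t^2/s^2)$ is $2s^2\operatorname{Re}(t-is)^{-1}$. Therefore
\begin{equation}\label{diff}
R_s(Z+Z')-R_s(Z)=2s^2\operatorname{Re}\int_0^1\Tr[(G_{Z+uZ'}-G)Z']\,du,
\end{equation}
and consequently
\begin{equation}\label{crude}
|R_s(Z+Z')-R_s(Z)|\leqslant\min\big\{4s\|Z'\|_1,\ 2(\|Z\|_2+\|Z'\|_2)\|Z'\|_2\big\}.
\end{equation}
These formulas hold for every Hermitian $X$.

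The \textit{level} of $t\geqslant0$ is the least integer power of two that is at least $\max(t,2^{-3\Lambda})$. If the level exceeds $2^{-3\Lambda}$, then $t$ is more than half of it. Numbers in $[0,2^\Lambda]$ have at most $5\Lambda$ levels.

Let $\Omega=\sum_xA_x^2$. Split the space according to the levels of the eigenvalues of $|X|$. Split each resulting subspace according to the levels of the eigenvalues of the compression of $\Omega$ to it. This gives orthogonal projections $\Pi_a$ with sum $1$, each carrying a level $\rho_a$ of $|X|$ and a level $v_a$. We have $\|\Pi_a\Omega\Pi_a\|\leqslant v_a$ and, since $\Tr\Omega=m$,
\begin{equation}\label{rank}
\operatorname{rank}\Pi_a\leqslant2m/v_a\qquad\text{if }v_a>2^{-3\Lambda}.
\end{equation}

For an unordered pair $\{a,a'\}$ consider the block $\Pi_aA_x\Pi_{a'}+\Pi_{a'}A_x\Pi_a$, or $\Pi_aA_x\Pi_a$ if $a=a'$. A \textit{piece} is an index $e=(\{a,a'\},z)$. Let $A_{x,e}$ be the spectral part of this block on which the absolute values of the eigenvalues have level $z$. It is an odd function of the block, so it has the same block form. There are $\nu\leqslant(5\Lambda)^5$ pieces. For each $x$ the $A_{x,e}$ are Hilbert--Schmidt orthogonal and add up to $A_x$. Define
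\[
m_e=\sum_x\|A_{x,e}\|_2^2,\quad v_e=\max(v_a,v_{a'}),\quad b_e=\max(\rho_a,\rho_{a'},z,2^{-\Lambda}).
\]
The measure $\mu$ places mass $m_e$ at $\ln(b_e^2/v_e)$ for each $e$.

We use two positive averages over tuples $(Z_e)$. In $\langle\cdot\rangle_0$ we put $Z_e=A_{x,e}$ and sum over $x$. In $\langle\cdot\rangle_1$ we put $Z_e=\sum_x(\xi_x-\theta)A_{x,e}$ and apply $\theta^{-1}\E$. For a set $\cA$ of pieces write $Z_\cA=\sum_{e\in\cA}Z_e$ and $m_\cA=\sum_{e\in\cA}m_e$. Both averages satisfy
\begin{equation}\label{moments}
\langle\|Z_\cA\|_2^2\rangle\leqslant m_\cA,\qquad
\|\langle Z_\cA^2\rangle\|\leqslant\nu^2\max_{e\in\cA}v_e.
\end{equation}
Indeed, on these quadratic expressions $\langle\cdot\rangle_1=(1-\theta)\langle\cdot\rangle_0$. Moreover $Z_\cA^2\leqslant\nu\sum_{e\in\cA}Z_e^2$, and $\sum_xA_{x,e}^2$ is at most $\Pi_a\Omega\Pi_a+\Pi_{a'}\Omega\Pi_{a'}$ (one term if $a=a'$).

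By the block form, for either choice $\Pi\in\{\Pi_a,\Pi_{a'}\}$ we can write
\begin{equation}\label{block}
Z_e=\Pi B+B^*\Pi,\qquad\|B\|_2\leqslant\|Z_e\|_2.
\end{equation}

In the propositions below $s\in[2^{-\Lambda},2^\Lambda]$ and $\theta\leqslant\delta^2$ are fixed, and $r_k(\cA)=\langle R_s(Z_\cA)\rangle_k$ for $k=0,1$.

\begin{proposition}\label{large}
Let $e\notin\cA$. We have
\[
|r_k(\cA\cup\{e\})-r_k(\cA)|\leqslant16\delta m
\]
for $k=0,1$ if $b_e\geqslant s/\delta$, and for $k=1$ if $\theta v_e\geqslant s^2/\delta^2$.
\end{proposition}

\begin{proof}
Let $b_e\geqslant s/\delta$. Then one of $z,\rho_a,\rho_{a'}$ is at least $s/\delta$. If it is $z$, then $\|A_{x,e}\|_1\leqslant2\|A_{x,e}\|_2^2/z$. Since $\E|\xi_x-\theta|\leqslant2\theta$, both averages of $\|Z_e\|_1$ are at most $4m/z$, and (\ref{crude}) gives the bound.

If it is $\rho_a$, then $\|G\Pi_a\|$ and $\|\Pi_aG\|$ are at most $2\delta/s$. Insert (\ref{block}) into (\ref{diff}). In each of the two terms use the form of (\ref{res}) that puts $G$ next to $\Pi_a$. This bounds (\ref{diff}) by $8\delta(\|Z_\cA\|_2+\|Z_e\|_2)\|Z_e\|_2$, whose average is at most $16\delta m$. The case of $\rho_{a'}$ is the same.

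Now let $\theta v_e\geqslant s^2/\delta^2$. By (\ref{rank}) and (\ref{block}), $Z_e$ has rank at most $4m/v_e$. Hence
\[
\langle\|Z_e\|_1\rangle_1\leqslant\theta^{-1}\sqrt{4m/v_e}\,\sqrt{\theta m}\leqslant2\delta m/s,
\]
and (\ref{crude}) applies again.
\end{proof}

\begin{proposition}\label{small}
If $e\notin\cA$ and $b_e\leqslant\delta s$, then
\[
|r_0(\cA\cup\{e\})-r_0(\cA)-m_e|\leqslant6\delta m.
\]
\end{proposition}

\begin{proof}
Fix $x$ and put $W=Z_\cA+uZ_e$, so that $\|W\|_2\leqslant\|A_x\|_2$. By (\ref{res}),
\[
G_W-G=-GWG+GWG_WWG.
\]
Since $\|Z_e\|\leqslant\delta s$, the second term contributes at most $2\delta\|A_x\|_2^2$ in absolute value to (\ref{diff}).

The matrix $Z_e$ is supported on the spectral subspace $|X|\leqslant\delta s$, where $\|G-i/s\|\leqslant\delta/s$. Thus $\|s^2GZ_eG+Z_e\|_2\leqslant2\delta\|Z_e\|_2$. Up to an error of $4\delta\|A_x\|_2^2$, the first term therefore contributes $2\int_0^1\Tr(WZ_e)\,du$. By orthogonality this equals $\|Z_e\|_2^2$. Sum over $x$.
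\end{proof}

\begin{proposition}\label{cross}
Let $\cA_0,\cA_1,\cB$ be disjoint. Suppose that $\theta v_e\leqslant\delta^4s^2$ on $\cA_0$ and $\theta v_e>\delta^2s^2$ on $\cB$. Then for $k=0,1$,
\[
|r_k(\cA_0\cup\cA_1\cup\cB)-r_k(\cA_0\cup\cA_1)|\leqslant m_{\cA_1}+3m_\cB+6\nu^2\delta m.
\]
\end{proposition}

\begin{proof}
Put $Z=Z_{\cA_0}$. In (\ref{diff}) split the difference of resolvents as
\[
(G_{Z+Z_{\cA_1}+uZ_\cB}-G_Z)+(G_Z-G).
\]
By (\ref{res}) the first part contributes at most $2(\|Z_{\cA_1}\|_2+\|Z_\cB\|_2)\|Z_\cB\|_2$. The average of this is at most $m_{\cA_1}+3m_\cB$.

For the second part take $e\in\cB$, and use (\ref{block}) with the projection $\Pi$ of level $v_e$. Put $v=\delta^2s^2/\theta\geqslant s^2$. By (\ref{rank}), $\Pi$ has rank at most $2m/v$. By (\ref{moments}), $\|\langle Z^2\rangle\|\leqslant\nu^2\delta^2v$. Since $G$ and $\Pi$ are fixed matrices, the averages of $\|ZG\Pi\|_2^2$ and $\|\Pi GZ\|_2^2$ are at most $2m\nu^2\delta^2/s^2$. Now (\ref{res}) gives
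\[
2s^2\big|\Tr[(G_Z-G)Z_e]\big|\leqslant2s\big(\|ZG\Pi\|_2+\|\Pi GZ\|_2\big)\|Z_e\|_2.
\]
By Cauchy--Schwarz the average is at most $4\sqrt2\,\nu\delta m$. Sum over $e\in\cB$.
\end{proof}

\begin{proposition}\label{light}
If $\theta v_e\leqslant\delta^2s^2$ on $\cA$, then
\[
|r_1(\cA)-r_0(\cA)|\leqslant(4\theta+2\nu\delta)m.
\]
\end{proposition}

\begin{proof}
We add one summand at a time, as in Lindeberg's method for resolvents \cite{cha}. Order the indices, and put $H_x=\sum_{e\in\cA}A_{x,e}$ and $W_x=\sum_{x'<x}(\xi_{x'}-\theta)H_{x'}$. Let $R_s^W$ be $R_s$ with $X+W$ in place of $X$. All linear terms have mean zero, so
\[
\theta\,r_1(\cA)=\sum_x\E\big[\theta R_s^{W_x}((1-\theta)H_x)+(1-\theta)R_s^{W_x}(-\theta H_x)\big].
\]
By (\ref{crude}), $r_1(\cA)$ is within $4\theta m$ of $\sum_x\E R_s^{W_x}(H_x)$.

Fix $x$ and drop it from the notation. By (\ref{res}) and (\ref{diff}),
\[
R_s^W(H)=-2s^2\operatorname{Re}\int_0^1u\Tr[G_{W+uH}H\,G_WH]\,du.
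\]
We have $\|\E W^2\|\leqslant\theta\|\langle Z_\cA^2\rangle_0\|\leqslant\nu^2\delta^2s^2$. Hence for every $u\in[0,1]$,
\[
\E\|(G_{W+uH}-G_{uH})H\|_2\leqslant s^{-1}\E\|WG_{uH}H\|_2\leqslant\nu\delta\|H\|_2/s.
\]
Apply this to the two factors in the trace in turn, bounding the other factor by $\|H\|_2/s$. We get $|\E R_s^W(H)-R_s(H)|\leqslant2\nu\delta\|H\|_2^2$. Sum over $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Fix $s$. Divide the pieces with $b_e<s/\delta$ into three sets:
\[
\cA_0:\ \theta v_e\leqslant\delta^4s^2,\qquad
\cA_1:\ \delta^4s^2<\theta v_e\leqslant\delta^2s^2,\qquad
\cB:\ \theta v_e>\delta^2s^2.
\]
Let $\mathcal S\subseteq\cB$ be given by $b_e\leqslant\delta s$, and $\mathcal H\subseteq\cB$ by $\theta v_e\geqslant s^2/\delta^2$. Put $\mathcal E_s=\cA_1\cup(\cB\setminus(\mathcal S\cap\mathcal H))$.

Start from the set of all pieces. Remove those with $b_e\geqslant s/\delta$ by Proposition \ref{large}. In $r_0$, remove $\mathcal S$ by Proposition \ref{small} and then $\cB\setminus\mathcal S$ by Proposition \ref{cross}. In $r_1$, remove $\mathcal H$ by Proposition \ref{large} and then $\cB\setminus\mathcal H$ by Proposition \ref{cross}. In both cases $\cA_0\cup\cA_1$ remains, and Proposition \ref{light} applies to it. Thus
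\[
\Big|\sum_xR_s(A_x)-\frac{\E R_s(Y)}\theta-m_{\mathcal S}\Big|\leqslant6m_{\mathcal E_s}+C\nu^2\delta m.
\]The sets $\mathcal S$ and $\mathcal T_s=\{e:b_e^2\leqslant s^2\leqslant\theta v_e\}$ both lie between $\mathcal S\cap\mathcal H$ and $\cB$. So we may replace $m_{\mathcal S}$ by $m_{\mathcal T_s}$ if we replace $6$ by $7$.

Now integrate against $2\,ds/s=d\ln s^2$. Since $b_e\geqslant2^{-\Lambda}$ and $v_e\leqslant2^\Lambda$, the integral of $m_{\mathcal T_s}$ is exactly $\int(\ln\theta-t)_+\,d\mu(t)$. If $e\in\mathcal E_s$, then $b_e<s/\delta$ and $\theta v_e>\delta^4s^2$, so $\ln(b_e^2/v_e)\leqslant\ln\theta+6L$. Furthermore, either $\delta^4s^2<\theta v_e<s^2/\delta^2$ or $\delta s<b_e<s/\delta$. For a given $e$ this confines $\ln s^2$ to a set of length at most $6L+4L$. This proves (\ref{coreineq}).
\end{proof}

\section{Differences of Entropies}

Consider a quantum algorithm with at most $p$ qubits and at most $p$ queries to $g:\{0,1\}^{2n}\to\{0,1\}^n$, where $p\geqslant n$. It starts in a pure state and applies arbitrary unitaries between the queries, which may be controlled. Its output $\tau_g$ is the state of some of its qubits.

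Regard the final pure state as a matrix $M_g$ with $\tau_g=M_gM_g^*$, and put
\[
X_g=\frac1{\sqrt2}\begin{pmatrix}0&M_g\\M_g^*&0\end{pmatrix},\qquad\Lambda=p+6.
\]
Then $\|X_g\|_2=1$ and $-\Tr X_g^2\ln X_g^2=S(\tau_g)+\ln2$. For real $t$,
\[
\int_0^b2s\ln(1+t^2/s^2)\,ds=-t^2\ln t^2+t^2\ln b^2+(b^2+t^2)\ln(1+t^2/b^2).
\]
The last term is $t^2+O(t^4/b^2)$. The integrand is at most $2|t|$, and $\|X_g\|_1\leqslant2^{\Lambda/2}$. Therefore
\begin{equation}\label{ent}
F(X_g)=S(\tau_g)+1+(2\Lambda+1)\ln2+O(2^{-\Lambda/2}).
\end{equation}

The first proposition finds the change in $F$ when a random set of inputs is given a common value. It uses the polynomial method of \cite{bbcmw}, in the manner of Zhandry's analysis of small-range functions \cite{zha}.

\begin{proposition}\label{step}
Let $(g,E,y)$ be a random triple consisting of a function, a subset of its domain and a value. Obtain $g^\theta$ from $g$ by resetting the value at each $x\in E$ to $y$, independently with probability $\theta$. Let $0<\delta\leqslant1/2$ and $L=\ln(1/\delta)$.

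There are a number $c$ and a finitely supported positive measure $\mu$ of mass at most $32p^2$ such that, with $\omega(\ell)=\int(\ell-t)_+\,d\mu(t)$, for all $0<\theta\leqslant\delta^2$,
\[
\Big|\frac{\E[F(X_{g^\theta})-F(X_g)]}\theta-c+\omega(\ln\theta)\Big|
\leqslant70L\,\mu(-\infty,\ln\theta+6L]+Cp^{13}\delta.
\]
\end{proposition}

\begin{proof}
By averaging $c$ and $\mu$, we may assume that the triple is fixed. Let $\xi_x$ indicate that $x$ is reset. A query is an affine function of $\xi=(\xi_x)$. Hence $X(\xi)=X_{g^\theta}$ is a polynomial of degree at most $p$ in $\xi$. Put $X=X(0)$. Let $X+A_x$ be the value of $X(\xi)$ when only $x$ is reset, and let $\bar A=\sum_xA_x$.

We use Markov's inequality for polynomials. If a polynomial of degree at most $2p$, with values in a Hilbert space, has norm at most $b$ on $[0,1]$, then its first two derivatives have norms at most $8p^2b$ and $64p^4b$ there. Applied to $\theta\mapsto\E X(\xi)$ and $\theta\mapsto\E\|X(\xi)-X\|_2^2$, it gives
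\[
\|\bar A\|_2\leqslant8p^2,\qquad\|\E X(\xi)-X-\theta\bar A\|_2\leqslant32p^4\theta^2,\qquad m\leqslant32p^2,
\]
where $m=\sum_x\|A_x\|_2^2$. In particular $m\leqslant2^\Lambda$.

The polynomial $\E\|X(\xi)-X-\sum\xi_xA_x\|_2^2$ is at most $8+2m+2\|\bar A\|_2^2$ on $[0,1]$. It vanishes to second order at $0$, since the matrix inside is zero when at most one point is reset. So it is at most $Cp^8\theta^2$. With $Y=\sum(\xi_x-\theta)A_x$ we obtain
\[
X(\xi)=X+Y+Y',\qquad\E\|Y\|_2^2\leqslant32p^2\theta,\qquad\E\|Y'\|_2^2\leqslant Cp^8\theta^2.
\]
By (\ref{crude}), $\E|R(Y+Y')-R(Y)|\leqslant Cp^9\theta^{3/2}$. Also $|F'(X)[Z]|\leqslant C\Lambda\|Z\|_2$, because the derivative of $s^2\ln(1+t^2/s^2)$ has absolute value at most $2|t|$. It follows that
\[
\E F(X(\xi))-F(X)=\theta F'(X)[\bar A]+\E R(Y)+O(p^9\theta^{3/2}).
\]
Apply Theorem \ref{core} and take $c=F'(X)[\bar A]+\sum_xR(A_x)$.
\end{proof}

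We now build random functions from such steps. Put
\[
r=\Big\lfloor\frac n{16\kappa}\Big\rfloor,\qquad\theta_j=2^{(8j-4)\kappa-n}.
\]
Then $\theta_r\leqslant2^{-n/2}$, and $r/\log n\to\infty$ by (\ref{kappa}). An \textit{operation of type} $j$ chooses a uniform $y\in\{0,1\}^n$ and writes it at each point of the domain independently with probability $\theta_j$.

Let $\lambda=(\lambda_0,\dots,\lambda_r)$ have nonnegative entries. The law $\mathcal G_\lambda$ is defined as follows. Start with a uniformly random function. For each $j$ take an independent Poisson number of operations of type $j$, with mean $n\lambda_j/\theta_j$. Perform them at independent uniform times in $[0,1]$.

\begin{proposition}\label{typical}
Let $\lambda$ be a probability vector and let $g$ have law $\mathcal G_\lambda$. Except with negligible probability, uniformly in $\lambda$,
\begin{itemize}
\item[(a)] $g\in\Near(1-\lambda_0+2^{-\kappa})$;
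\item[(b)] $g\in\Thin(\kappa)$ if $\lambda_0=0$.
\end{itemize}
\end{proposition}

\begin{proof}
The operations of type $j$ that write at a given point form a Poisson process of rate $n\lambda_j$.

(a) Call a point \textit{marked} if the last operation to write there has nonzero type. This has probability at most $1-\lambda_0$. For two distinct points, some operation writes at both with probability at most $n\theta_r$. The operations writing only at the first are independent of those writing only at the second. So the fraction of marked points has variance $O(n2^{-n/2})$. By Chebyshev's inequality it is at most $1-\lambda_0+2^{-\kappa-1}$, except with negligible probability.

Let $\tilde g$ result from omitting all operations of nonzero type. It agrees with $g$ at unmarked points. It takes the same value at two distinct points with probability at most $2^{-n}+n\theta_0$. So $\chi^2=2^n\sum_yP_{\tilde g}(y)^2-1\geqslant0$ has mean at most $2^{-n}+n2^{-4\kappa}$. Except with negligible probability, therefore, $V(P_{\tilde g}\|U)\leqslant\frac12\sqrt{\chi^2}\leqslant2^{-\kappa-1}$. The triangle inequality gives (a).

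(b) The size of the image is at most the number of operations plus the number of points never written. Its mean is thus at most
\[
n/\theta_1+4^ne^{-n}=2^n\big(n2^{-4\kappa}+(2/e)^n\big),
\]
which is a negligible fraction of $2^{n-\kappa}$.
\end{proof}

\section{Entropy Inequalities and the Separations}

Let $\mathsf S(\lambda)$ be the mean of $S(\tau_g)$ under $\mathcal G_\lambda$, and let $e_0,e_1$ be the first two unit vectors. Put $t=\lceil r/2\rceil$ and $\gamma=3/(t-1)$. For large $n$ we have $\gamma\leqslant99\kappa/n<1$. Define a probability vector $w$ by
\[
w_j=0\ \ (j<t),\qquad w_j=2^{t-j-1}\ \ (t\leqslant j<r),\qquad w_r=2^{t-r}.
\]
None of these vectors depends on the algorithm.

\begin{theorem}\label{entropy}
Let $\kappa$ satisfy (\ref{kappa}), let $n$ be large, and let $p\geqslant n$. Every quantum algorithm with at most $p$ qubits and $p$ queries satisfies
\begin{align}
\mathsf S(w)&\leqslant\mathsf S(e_0)+Cp^{14}\big(2^{-\kappa/10}+2^{-r/2}\big),\label{first}\\
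\mathsf S\big((1-\gamma)e_0+\gamma w\big)&\leqslant\mathsf S(e_1)+Cp^{14}\big(2^{-\kappa/10}+2^{-r/2}\big).\label{second}
\end{align}
\end{theorem}

\begin{proof}
By (\ref{ent}) we may replace $\mathsf S(\lambda)$ by the mean $\mathsf F(\lambda)$ of $F(X_g)$. Differentiating the Poisson probabilities shows that $n^{-1}\partial_j\mathsf F(\lambda)$ equals $\theta_j^{-1}$ times the mean change in $F$ caused by one extra operation of type $j$ at a uniform time. This operation can affect only the set $E$ of points not written later. The joint law of $g$, $E$ and the new value $y$ does not depend on $j$. So, for fixed $\lambda$, Proposition \ref{step} applies to all $j\leqslant r$ with the same $c$ and $\mu$. We take $\delta=2^{-\kappa/10}$, so that $\theta_r\leqslant\delta^2$.

Put
\[
a_j=c-n^{-1}\partial_j\mathsf F(\lambda),\qquad\omega_j=\omega(\ln\theta_j),\qquad d_j=\omega_{j+1}-\omega_j.
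\]
The function $\omega$ is convex, with slope between $0$ and $32p^2$, and $\ln\theta_{j+1}-\ln\theta_j=80L$. Hence
\[
0\leqslant d_0\leqslant d_1\leqslant\dots\leqslant Cp^3,\qquad d_j\geqslant74L\,\mu(-\infty,\ln\theta_j+6L].
\]
With $\epsilon=Cp^{13}(2^{-\kappa/10}+2^{-r/2})$ we therefore have
\begin{equation}\label{aj}
|a_j-\omega_j|\leqslant d_j+\epsilon\qquad(0\leqslant j\leqslant r).
\end{equation}

The weights $w$ are chosen to cancel the errors $d_j$. For $t\leqslant j<r$ we have $\sum_{i>j}w_i=w_j$, so $\sum_jw_j\omega_j=\omega_t+\sum_{j<r}w_jd_j$. Also $w_rd_r\leqslant\epsilon$. Thus (\ref{aj}) gives
\begin{equation}\label{avg}
\sum_jw_ja_j\geqslant\omega_t-2\epsilon.
\end{equation}
Since $a_0\leqslant\omega_1+\epsilon\leqslant\omega_t+\epsilon$, we get
\begin{equation}\label{dirone}
\sum_jw_ja_j\geqslant a_0-3\epsilon.
\end{equation}
Next, $\omega_t\geqslant\omega_0+(t-1)d_1$ and $\gamma(t-1)=3$. By (\ref{aj}), (\ref{avg}) and $d_0\leqslant d_1$,
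\begin{align}
(1-\gamma)a_0+\gamma\sum_jw_ja_j&\geqslant\omega_0-d_0+3d_1-2\epsilon\label{dirtwo}\\
&\geqslant\omega_1+d_1-2\epsilon\geqslant a_1-3\epsilon.\notag
\end{align}

The directions $w-e_0$ and $(1-\gamma)e_0+\gamma w-e_1$ have coordinate sum zero, so $c$ cancels. By (\ref{dirone}) and (\ref{dirtwo}), the derivative of $\mathsf F$ in either direction is at most $3n\epsilon$, at every $\lambda$. Integration along the two segments gives (\ref{first}) and (\ref{second}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the inclusions. On $\Thin(\kappa)$ the entropy of $P_g$ is at most $n-\kappa$ bits. On $\Near(\kappa/(2n))$ it is at least $n-\kappa/2-1$ bits, by Fano's inequality for an optimal coupling with $U$. Theorem \ref{ea} gives the last assertion of the theorem. It also covers the complement of the problem in (a).

That problem itself has $V\geqslant1-2^{-\kappa}$ on yes instances and $V\leqslant2^{-\kappa}$ on no instances. It lies in $\SZK$ and $\QSZK$ by the protocol of \cite{sv,wat}, in which the prover names the source of a sample drawn from $P_g$ or $U$.

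Now let $[\mathcal Y,\mathcal N]$ be the problem in (a) or (b), and let $p$ be a polynomial in $n$. We claim that for large $n$ no algorithm with $p$ qubits and $p$ queries satisfies
\begin{equation}\label{sep}
K(\tau_g)\leqslant c_0/2\quad(g\in\mathcal Y),\qquad K(\tau_g)\geqslant c_0\quad(g\in\mathcal N).
\end{equation}
Use (\ref{first}) for (a) and (\ref{second}) for (b). By Proposition \ref{typical}, except with negligible probability, the law on the left side is carried by $\mathcal Y$ and the law on the right side by $\mathcal N$. For (b) this uses $\gamma+2^{-\kappa}\leqslant100\kappa/n$. Since $0\leqslant K(\tau_g)\leqslant p$, condition (\ref{sep}) would make the mean entropy on the left exceed that on the right by at least $c_0/2-o(1)$. This contradicts Theorem \ref{entropy}, whose error term is negligible.

Finally, list all pairs consisting of one of the two problems and a polynomially clocked quantum oracle machine, each pair infinitely often. At each stage choose $n$ beyond all indices fixed so far, and large enough for the claim. Fix arbitrarily the other undecided functions that the machine can query on input $1^n$. After its measurements are deferred, the machine is an algorithm of the kind considered in Section 4. Choose $g_n$ so that (\ref{sep}) fails. Complete the oracle arbitrarily. Every machine now violates the conclusion of Proposition \ref{kob} infinitely often, for each of the two problems. Hence neither problem is in $\NIQSZK$.
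\end{proof}

\section{Final Comments}

\begin{itemize}
\item[(i)] By Theorem \ref{main}(a), relative to a classical oracle,
\[
\SZK\not\subseteq\NIQSZK,\qquad\NIQSZK\ne\QSZK,\qquad\NIQSZK\ne\mathsf{co}\NIQSZK.
\]

\item[(ii)] The problem in Theorem \ref{main}(b) has a simple classical proof with small errors. Given a shared string $y$, the prover sends a uniform preimage. The simulator outputs $(g(x),x)$ for uniform $x$. The soundness error is at most $2^{-\kappa}$, and the completeness and simulation errors are at most $100\kappa/n$. Take $\kappa=\lceil\log^2n\rceil$. Then no relativizing method can turn errors of size $O(n^{-1}\log^2n)$ into negligible ones without interaction, even by passing to quantum protocols.

\item[(iii)] The differences studied in \cite{tan} are of fourth order in $P-Q$, since the second-order terms in (\ref{chain}) agree. A fourth-order term also explains the form of our proof. The function $-x\ln x$ of a probability has fourth derivative $-2/x^3<0$. The function $-x^2\ln x^2$ of an amplitude has fourth derivative $4/x^2>0$ away from zero. So merging perturbations can increase entropy at one scale. Theorem \ref{core} shows that any such gain is paid for at larger scales, and the weights $w$ collect that loss.

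\item[(iv)] The lower bounds are statements about oracles and queries. Without an oracle, $\NIQSZK\ne\QSZK$ would imply $\mathsf{BQP}\ne\mathsf{PSPACE}$, and we do not claim it. We have not determined the best constant between $1/2$ and $100$ in Theorem \ref{main}, nor the threshold outside the range (\ref{kappa}).
\end{itemize}

\end{document}
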